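\documentclass[preprint,sort&compress]{elsarticle}
\usepackage{amsmath,amssymb,geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newdefinition{rmk}{Remark}
\newproof{pf}{Proof}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\defi}{\triangleq}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\done}{\hfill$\square$}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathcal{R}}\newcommand{\U}{\mathcal{U}}\newcommand{\cS}{\mathcal{S}}
\newcommand{\vH}{\mathbf{H}}\newcommand{\vE}{\mathbf{E}}\newcommand{\vK}{\mathbf{K}}
\newcommand{\vL}{\mathbf{L}}\newcommand{\vI}{\mathbf{I}}\newcommand{\vzero}{\mathbf{0}}
\newcommand{\vx}{\mathbf{x}}\newcommand{\vy}{\mathbf{y}}\newcommand{\vz}{\mathbf{z}}
\newcommand{\ve}{\mathbf{e}}\newcommand{\vf}{\mathbf{f}}\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}\newcommand{\vi}{\mathbf{i}}\newcommand{\vo}{\mathbf{o}}
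\newcommand{\vp}{\mathbf{p}}\newcommand{\vq}{\mathbf{q}}\newcommand{\vr}{\mathbf{r}}
\newcommand{\vu}{\mathbf{u}}\newcommand{\vv}{\mathbf{v}}\newcommand{\vw}{\mathbf{w}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\dH}{\Delta\vH}\newcommand{\dy}{\Delta\vy}
\newcommand{\tH}{\tilde{\vH}}\newcommand{\ty}{\tilde{\vy}}

\begin{document}
\begin{frontmatter}

\title{Sharp Limits on the Gain of Minimax Regret Least Squares\\ Under Bounded Data Uncertainties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how much worst-case regret any estimator can save over the ordinary least squares (LS) estimator when the data matrix and the output vector are uncertain. Let $t$ be the size of the uncertainty relative to the data matrix. We prove that the worst-case regret of the LS estimator is at most $\Gamma(t)$ times the minimax regret, where $\Gamma(t)$ equals $\frac12(1+1/\sqrt{1-t^2})$ for $t\le\sqrt3/2$, equals $2t^2$ for $\sqrt3/2\le t\le1$, and equals $1+t^2$ for $t\ge1$. The bound holds for real and complex data and for every unstructured uncertainty set, and a spectral norm ball attains it for every $t$. In particular, at $t=0.1$ no estimator saves more than $0.26\%$. We then show that, for spectral and Frobenius norm balls of any radius, the minimizer of the worst-case residual is within a factor $4$ of the minimax regret. For spectral norm balls, a truncated singular value decomposition is within a factor $2$. Both constants are sharp. Finally, we show that structured uncertainty allows a saving of $75\%$, however small the uncertainty is.
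\end{abstract}
\end{frontmatter}

\section{Introduction}
This paper concerns least squares (LS) problems in which the data matrix and the output vector are known only up to bounded perturbations. The simplest response is to ignore the perturbations and use the ordinary LS estimator. The classical alternative is the robust LS estimator, which minimizes the worst-case residual \cite{EL,CGGS}.

Since the latter can be conservative, Kalantarova, Donmez and Kozat \cite{KDK} and Vanli, Donmez and Kozat \cite{VDK} proposed minimizing the worst-case regret, in the spirit of \cite{EBN}. The regret is the squared residual minus the smallest squared residual attainable with the true data. They linearize the second term, solve the resulting problem by semi-definite programming, and compare it with the two classical estimators by simulation. Their criterion raises a question that does not depend on any algorithm: \emph{if the regret were minimized exactly, how much could be gained over the classical estimators?} We answer this question with sharp constants.

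The closest results that we know concern Wasserstein uncertainty, which for LS amounts to a Frobenius norm ball. Fiechtner and Blanchet \cite{FB} show that, in regular problems, the regret minimizer agrees with the nominal solution to first order in the radius. They also prove exact agreement for losses that are jointly quadratic in the decision and the data, a class that excludes an uncertain data matrix. Nietert and Kuhn \cite{NK} give an exact convex reformulation for regression and show that the minimax regret is $\kappa\varepsilon^2+o(\varepsilon^2)$ at radius $\varepsilon$, for an explicit condition number $\kappa$. They bound the regret of the LS estimator by $4\kappa\varepsilon^2$ and, for a scalar response, that of the robust LS estimator by $O(\kappa\varepsilon^2)$.

Our results differ in that they compare each estimator with the minimax regret of the same instance, at every radius, with explicit constants. For a scalar response, they also reduce the constant $4$ in \cite{NK} to the optimal value $1$. Vector responses, which \cite{NK} treats, are not considered here.

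The contributions are the following. {\em i)} We determine the largest possible ratio between the worst-case regret of the LS estimator and the minimax regret, over all unstructured uncertainty sets of a given relative size. {\em ii)} We show that the linearized criterion of \cite{KDK,VDK} returns exactly the LS estimator whenever all matrices in their uncertainty ball have full rank. {\em iii)} We obtain the sharp factors $4$ and $2$, valid at all radii, for the robust LS estimator and a truncated singular value decomposition (SVD). {\em iv)} We show that the gain does not vanish with the radius when the perturbations are structured.

Section \ref{sec:sys} sets up the problem. Section \ref{sec:ls} treats the LS estimator, Section \ref{sec:reg} the two regularized estimators, and Section \ref{sec:str} structured perturbations. Section \ref{sec:num} gives numerical values and Section \ref{sec:conc} concludes.

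\section{System Overview}\label{sec:sys}
\subsection{Notation}
The field $\F$ is $\mathbb{R}$ or $\mathbb{C}$. We write $\vH^H$, $\vH^+$ and $\ran\vH$ for the conjugate transpose, the pseudo-inverse and the range of $\vH$. The Euclidean and spectral norms are denoted by $\norm{\cdot}$, and the Frobenius norm by $\norm{\cdot}_F$. The standard basis vectors are $\vi_1,\vi_2,\dots$. Finally, $\ip{\vu}{\vv}\defi\operatorname{Re}\vu^H\vv$ and $s_+\defi\max\{s,0\}$.

\subsection{Problem Description}
We are given $\vy\in\F^m$ and $\vH\in\F^{m\times n}$, where $m>n$ and the smallest singular value $\sigma$ of $\vH$ is positive. The true data are $\tH=\vH+\dH$ and $\ty=\vy+\dy$, where $\vE=[\dH\;\;\dy]$ lies in a nonempty bounded set $\U$. The regret of $\vx\in\F^n$ is
\[
\R(\vx;\vE)\defi\norm{\ty-\tH\vx}^2-\min_{\vv}\norm{\ty-\tH\vv}^2=\norm{\tH\tH^+(\ty-\tH\vx)}^2 .
\]
We do not require $\tH$ to have full rank. Define
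\[
\rho(\vx)\defi\sup_{\vE\in\U}\sqrt{\R(\vx;\vE)},\qquad
\rho_*\defi\inf_{\vx}\rho(\vx),\qquad
t\defi\sup_{\vE\in\U}\norm{\dH\,\vH^+}.
\]
Thus $\rho(\vx)^2$ is the worst-case regret, $\rho_*^2$ is the minimax regret, and $t$ is the relative size of the uncertainty.

We call $\U$ \emph{unstructured} if $\vK\vE\in\U$ whenever $\vE\in\U$, $\vK\in\F^{m\times m}$ and $\norm{\vK}\le1$. This covers joint or separate bounds in any unitarily invariant norm, bounds on the norms of individual columns, and intersections of such sets. The two main examples are the set of \cite{VDK} and the Frobenius ball,
\[
\U_2\defi\{\vE:\norm{\dH}\le\delta_H,\ \norm{\dy}\le\delta_Y\},\qquad
\U_F\defi\{\vE:\norm{\vE}_F\le\varepsilon\},
\]
where $\delta_H,\varepsilon>0$ and $\delta_Y\ge0$. For these, $t=\delta_H/\sigma$ and $t=\varepsilon/\sigma$, respectively.

The LS estimator is $\vx_0\defi\vH^+\vy$. Write $\vy-\vH\vx_0=b\vw$, where $b\ge0$ and $\vw$ is a unit vector orthogonal to $\ran\vH$. Let $\cS$ be the $(n+1)$-dimensional space spanned by $\ran\vH$ and $\vw$. For given $\vx$ and $\vE$, we use throughout
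\begin{gather*}
\ve\defi\vH(\vx_0-\vx),\qquad \vr\defi\vy-\vH\vx=b\vw+\ve,\qquad \vL\defi\dH\,\vH^+,\\
\vxi_0\defi\dy-\dH\vx_0,\qquad \vxi\defi\dy-\dH\vx=\vxi_0+\vL\ve .
\end{gather*}
Then $\ty-\tH\vx=\vr+\vxi$, $\norm{\vL}\le t$, $\vL\vH=\dH$ and $\ran\vL^H\subseteq\ran\vH$.

\section{Unstructured Least Squares Estimation}\label{sec:ls}
In this section, we compare $\rho(\vx_0)$ with $\rho_*$. We first remove the pseudo-inverse from the regret by optimizing over a normal vector to $\ran\tH$. Similar devices are used for backward errors in \cite{WKS} and for the Frobenius ball in \cite{NK}.

For $\norm{\vp}\le1$, put $\zeta\defi\sqrt{1-\norm{\vp}^2}$ and
\[
F(\vp,\ve)\defi\sqrt{b^2+\norm{\ve}^2-\big(b\zeta-|\vp^H\ve|\big)_+^2}.
\]
The subtracted square lies between $b^2\zeta^2-2b|\vp^H\ve|$ and $b^2\zeta^2$. Hence
\begin{equation}\label{F1}
b^2\norm{\vp}^2+\norm{\ve}^2\le F(\vp,\ve)^2\le b^2\norm{\vp}^2+\norm{\ve}^2+2b|\vp^H\ve| .
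\end{equation}
If $\eta\ge0$ and $\eta\norm{\vp}\le|\vp^H\ve|$, that square is also at most $(b\zeta-\eta\norm{\vp})^2$, so that
\begin{equation}\label{F2}
F(\vp,\ve)^2\ge\big(b\norm{\vp}+\zeta\eta\big)^2+\norm{\ve}^2-\eta^2 .
\end{equation}
We call $(\vE,\vg,\vf)$ \emph{admissible} if $\vE\in\U$, the vectors $\vg,\vf\in\F^m$ are orthogonal with norms at most $1$, and $\norm{\vL^H\vg}\le1$.

\begin{lem}\label{lem1}
If $\U$ is unstructured, then for every $\vx$,
\[
\rho(\vx)=\sup\big\{F(\vL^H\vg,\ve)+|\vf^H\vxi| : (\vE,\vg,\vf)\text{ admissible}\big\}.
\]
\end{lem}

\begin{pf}
Let $\vE\in\U$. Since $\dim\cS>n$, there is a unit vector $\vz\in\cS$ with $\tH^H\vz=\vzero$. Its projection onto $\ran\vH$ is $-\vp$, where $\vp=\vL^H\vz$. Hence $|\vz^H\vr|\ge(b\zeta-|\vp^H\ve|)_+$, and
\[
\sqrt{\R(\vx;\vE)}\le\norm{(\vI-\vz\vz^H)(\vr+\vxi)}\le F(\vp,\ve)+\norm{(\vI-\vz\vz^H)\vxi}.
\]
Taking $\vg=\vz$ and a unit vector $\vf\perp\vz$ along $(\vI-\vz\vz^H)\vxi$ proves the inequality ``$\le$''.

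Conversely, let $(\vE,\vg,\vf)$ be admissible and let $\vp=\vL^H\vg$. Changing the phase of $\vg$, we may assume $\vp^H\ve\ge0$. For $0\le\lambda<1$, consider the unit vector
\[
\vz=-\lambda\vp+\sqrt{1-\lambda^2\norm{\vp}^2}\,\vw\in\cS .
\]
Choose a unit vector $\vu\in\cS\cap\vz^\perp$ with $\vu^H\vr=\norm{(\vI-\vz\vz^H)\vr}$. For $|\omega|\le1$, the matrix $\vK=\lambda\vz\vg^H+\omega\vu\vf^H$ has norm at most $1$, so $\vK\vE\in\U$. Since $\lambda\vg^H\dH=\lambda\vp^H\vH=-\vz^H\vH$, we have
\[
\vH+\vK\dH=(\vI-\vz\vz^H)\vH+\omega\vu\vf^H\dH .
\]
This matrix maps $\F^n$ into the $n$-dimensional space $\cS\cap\vz^\perp$. The determinant of that map is affine in $\omega$, and it is nonzero at $\omega=0$ because $\vz\notin\ran\vH$. Thus $\vu$ lies in the range for all but at most one $\omega$, and then
\[
\rho(\vx)\ge|\vu^H(\vr+\vK\vxi)|=|\vu^H\vr+\omega\vf^H\vxi| .
\]
The supremum over $\omega$ gives $\rho(\vx)\ge\sqrt{\norm{\vr}^2-|\vz^H\vr|^2}+|\vf^H\vxi|$. As $\lambda$ runs from $0$ to $1$, the real number $\vz^H\vr$ moves continuously from $b$ to $b\zeta-\vp^H\ve$. Hence $\inf_\lambda|\vz^H\vr|\le(b\zeta-\vp^H\ve)_+$, which proves ``$\ge$''. \done
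\end{pf}

At $\vx=\vx_0$ we have $\ve=\vzero$, and Lemma \ref{lem1} becomes
\begin{equation}\label{ls}
\rho(\vx_0)=\sup\big\{b\norm{\vL^H\vg}+|\vf^H\vxi_0| : (\vE,\vg,\vf)\text{ admissible}\big\}.
\end{equation}
Expressions of this kind appear in first order perturbation theory for LS \cite{Grcar}, but \eqref{ls} has no remainder term. For $t\le1$ the constraint $\norm{\vL^H\vg}\le1$ is automatic, so $\rho(\vx_0)$ is exactly linear under scaling of $\U$. We can now state the main result.

\begin{thm}\label{thm1}
If $\U$ is unstructured, then $\rho(\vx_0)^2\le\Gamma(t)\,\rho_*^2$, where
\[
\Gamma(t)\defi
\begin{cases}
\dfrac12\Big(1+\dfrac1{\sqrt{1-t^2}}\Big), & 0\le t\le\sqrt3/2,\\[2mm]
2t^2, & \sqrt3/2\le t\le1,\\[1mm]
1+t^2, & t\ge1 .
\end{cases}
\]
For every $t>0$ and all $m>n\ge2$, over either field, equality holds with $\rho_*>0$ for
\[
\vH=\begin{bmatrix}\vI\\ \vzero\end{bmatrix},\qquad \vy=\max\{1,t\}\,\vi_1+\vi_{n+1},\qquad \U=\U_2,\quad\delta_H=t,\quad\delta_Y=0 .
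\]
\end{thm}

We prove Theorem \ref{thm1} in \ref{app}.

\begin{rmk}
Write $t=\sin\theta$ with $0\le\theta\le\pi/3$. The largest fraction of the worst-case regret of the LS estimator that can be saved is then $1-1/\Gamma(t)=\tan^2(\theta/2)$. This is about $t^2/4$ for small $t$.
\end{rmk}

We next specialize to the Frobenius ball. Let $N(\vx)\defi\varepsilon\sqrt{1+\norm{\vx}^2}$ and $\kappa\defi1+\norm{\vx_0}^2+b^2/\sigma^2$.

\begin{cor}\label{cor1}
For $\U=\U_F$ and every $\varepsilon$, we have $\rho(\vx_0)^2\le\kappa\varepsilon^2$. If $\varepsilon\le\sigma$, then
\[
\frac{\kappa\varepsilon^2}{\Gamma(\varepsilon/\sigma)}\le\rho_*^2\le\rho(\vx_0)^2=\kappa\varepsilon^2 .
\]
\end{cor}

\begin{pf}
For an admissible triple, let $\tau=\norm{\vL^H\vg}$. We have $\sigma\tau\le\norm{\vE^H\vg}$ and $\norm{\vE^H\vg}^2+\norm{\vE^H\vf}^2\le\varepsilon^2$. Hence $0\le\tau\le\min\{t,1\}$ and $|\vf^H\vxi|\le\psi(\tau)N(\vx)$, where $\psi(\tau)\defi\sqrt{1-\tau^2/t^2}$. Each such $\tau$ occurs with equality in the last bound. To see this, take $\vg,\vf$ orthonormal, a unit right singular vector $\vv$ of $\vH$ for $\sigma$, and
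\[
\vE=\sigma\tau\,\vg\,[\vv^H\;\;0]+\frac{\varepsilon\psi(\tau)}{\sqrt{1+\norm{\vx}^2}}\,\vf\,[-\vx^H\;\;1].
\]
Lemma \ref{lem1} and \eqref{F1} now give, with maxima over $0\le\tau\le\min\{t,1\}$,
\begin{equation}\label{frob}
\max_\tau\Big\{\sqrt{b^2\tau^2+\norm{\ve}^2}+\psi(\tau)N(\vx)\Big\}\le\rho(\vx)\le\norm{\ve}+\max_\tau\big\{b\tau+\psi(\tau)N(\vx)\big\}.
\end{equation}
At $\vx_0$ the two bounds coincide. By the Cauchy--Schwarz inequality, $\rho(\vx_0)^2\le b^2t^2+N(\vx_0)^2=\kappa\varepsilon^2$, with equality if $t\le1$. The lower bound on $\rho_*$ follows from Theorem \ref{thm1}. \done
\end{pf}

\begin{rmk}\label{rmkW}
Let $[\vH\;\;\vy]$ be the square root of the second moment matrix of $n$ real features and a scalar response. The second moment matrices of the laws in the $2$-Wasserstein ball of radius $\varepsilon$ are exactly the Gram matrices of $[\vH\;\;\vy]+\vE$ with $\vE\in\U_F$ \cite[Section 1.2]{NK}, and $\kappa$ is the condition number of \cite{NK}. For a scalar response, Corollary \ref{cor1} therefore improves the bound $4\kappa\varepsilon^2$ of \cite[Lemma 3.1]{NK} to $\kappa\varepsilon^2$. It also replaces the $o(\varepsilon^2)$ term in the minimax regret by an explicit error of order $\varepsilon^4$.
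\end{rmk}

\begin{rmk}\label{rmkLin}
For $t<1$, the linearized criterion realizes none of the gain in Theorem \ref{thm1}. In our notation, \cite{KDK,VDK} minimize the worst case of
\[
\bar\R(\vx;\vE)\defi\norm{\vr+\vxi}^2-b^2-2b\ip{\vw}{\vxi_0}.
\]
We have $\bar\R(\vx_0;\vE)=\norm{\vxi_0}^2$. Given $\vx\ne\vx_0$ and $\vE$, let $\vK=\ve\vf^H/\norm{\ve}$, where $\vf$ is a unit vector with $\vf^H\vxi=\norm{\vxi}$. Since $\vw^H\vK=\vzero$,
\[
\bar\R(\vx;\vK\vE)=(\norm{\ve}+\norm{\vxi})^2\ge\big(\norm{\vxi_0}+(1-t)\norm{\ve}\big)^2 .
\]
Hence $\vx_0$ is the unique minimizer for every unstructured set with $t<1$. For a spectral or Frobenius ball, $t<1$ says precisely that every $\tH$ has full rank. The first experiment in \cite{VDK} has $t\ge1.2$ and lies outside this range.
\end{rmk}

\section{Unstructured Regularized Least Squares Estimation}\label{sec:reg}
Since $\Gamma$ is unbounded, large uncertainties call for regularization. In this section, we consider two classical choices and measure them by the same regret.

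The robust LS estimator $\vx_R$ is any minimizer of the worst-case residual norm. This norm equals $\norm{\vy-\vH\vx}+\delta_H\norm{\vx}+\delta_Y$ for $\U_2$ \cite{CGGS}, and $\norm{\vy-\vH\vx}+N(\vx)$ for $\U_F$ \cite{EL}. Given an SVD $\vH=\sum_i\sigma_i\vu_i\vv_i^H$ with $\sigma_1\ge\dots\ge\sigma_n$, the truncated SVD estimator \cite{Hansen} at level $\delta_H$ and its residual norm are
\[
\vx_T\defi\sum_{\sigma_i>\delta_H}\sigma_i^{-1}\vv_i\vu_i^H\vy,\qquad b_T\defi\norm{\vy-\vH\vx_T}.
\]
We need two lower bounds on the minimax regret.

\begin{lem}\label{lem2}
{\em i)} If $\U$ is unstructured and $\vE\in\U$ has rank one with $0<\norm{\vL}\le1$, then $\rho_*^2\ge b^2\norm{\vL}^2+\norm{\vxi_0}^2$.

{\em ii)} If $\U=\U_2$, then $\rho_*^2\ge\min\{t,1\}^2\,b_T^2+\delta_H^2\norm{\vx_T}^2$.
\end{lem}

\begin{pf}
{\em i)} Let the unit vector $\vz$ span $\ran\vE$, and write $\vL=\vz\vh^H$. Take a unit vector $\vz'\perp\vz$ and $\phi\in[0,\pi/2]$, and set $\vg=\cos\phi\,\vz+\sin\phi\,\vz'$ and $\vf=\sin\phi\,\vz-\cos\phi\,\vz'$. Then $\vp=\vL^H\vg=\cos\phi\,\vh$ and $\zeta\ge\norm{\vh}\sin\phi$. For any $\vx$, inequality \eqref{F2} with $\eta=|\vh^H\ve|/\norm{\vh}$ and the triangle inequality give
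\[
F(\vp,\ve)\ge b\norm{\vh}\cos\phi+|\vh^H\ve|\sin\phi,\qquad
|\vf^H\vxi|\ge\big(\norm{\vxi_0}-|\vh^H\ve|\big)\sin\phi .
\]
Add these, apply Lemma \ref{lem1}, and maximize over $\phi$.

{\em ii)} Fix $\vx$ and work in SVD coordinates. Split $\vH$ into two diagonal blocks, the first of which is $\boldsymbol{\Sigma}=\operatorname{diag}(\sigma_1,\dots,\sigma_j)$. Here $j=n-1$ if $t<1$, and $j$ is the number of singular values exceeding $\delta_H$ if $t\ge1$. Under block diagonal perturbations with $\dy=\vzero$, each block may be perturbed by $\delta_H$, and the regrets of the blocks add.

Let primes denote the first $j$ coordinates. The first block, if nonempty, stays invertible, so its regret is its squared residual. This can be made equal to
\[
\big(\norm{\boldsymbol{\Sigma}(\vx_0'-\vx')}+\delta_H\norm{\vx'}\big)^2\ge\delta_H^2\norm{\vx_0'}^2 .
\]

Denote the data of the second block by $(\vH_2,\vy_2)$. If $t<1$, then $\vx_T=\vx_0$ and $\vH_2$ is a single column. Part {\em i)}, applied to this block with the perturbation $[t\vH_2\;\;\vzero]$, shows that its worst-case regret is at least $t^2b^2+\delta_H^2|x_{0,n}|^2$, as required.

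If $t\ge1$, then $\norm{\vx_0'}=\norm{\vx_T}$, $\norm{\vy_2}=b_T$ and $0<\norm{\vH_2}\le\delta_H$. For $0<\lambda\le1$ and a unit vector $\vu$ with $\vu^H\vH_2\ne\vzero$, the matrix $\lambda\vu\vu^H\vH_2$ is within $\delta_H$ of $\vH_2$, and its range is spanned by $\vu$. The corresponding regret tends to $|\vu^H\vy_2|^2$ as $\lambda\to0$. Such vectors $\vu$ are dense in the unit sphere, so the worst-case regret of the block is at least $b_T^2$. \done
\end{pf}

The following theorem holds with no restriction on the radius or on the conditioning of $\vH$.

\begin{thm}\label{thm2}
{\em i)} For $\U=\U_2$, we have $\rho(\vx_T)^2\le2\rho_*^2$.

{\em ii)} For $\U=\U_2$ and for $\U=\U_F$, we have $\rho(\vx_R)^2\le4\rho_*^2$.

None of these three bounds holds for all instances with a smaller constant.
\end{thm}

\begin{pf}
We first consider $\U_2$. In Lemma \ref{lem1} we may take $\norm{\vf}=1$, and $\dy$ enters only through $\vf^H\dy$. Thus the uncertainty in $\vy$ adds the constant $\delta_Y$ to $\rho(\vx)$ for every $\vx$. It changes neither $\vx_T$ nor $\vx_R$, so we may assume $\delta_Y=0$.

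If $t\ge1$, the worst-case residual norms of $\vx_T$ and $\vx_R$ are at most $b_T+\delta_H\norm{\vx_T}$, which is at most $\sqrt2\rho_*$ by Lemma \ref{lem2}. The regret never exceeds the squared residual, so both bounds follow. If $t<1$, then $\vx_T=\vx_0$ and $\Gamma(t)\le2$. This proves {\em i)}, and letting $t\uparrow1$ in the example of Theorem \ref{thm1} shows that $2$ is sharp.

Now let $t<1$ and $\vx=\vx_R$. If $b=0$, then $\rho(\vx_R)\le\delta_H\norm{\vx_0}\le\rho_*$. Otherwise, scale $\vy$ so that $\norm{\vr}=1$. The optimality condition gives $\vH^H\vr=\delta_H\vv$ for some $\vv$ with $\norm{\vv}\le1$ and $\vx_R=\norm{\vx_R}\vv$. Hence $\ve=\delta_H(\vH^+)^H\vv$. Put $s=\norm{\ve}\le t$ and $A=\delta_H\norm{\vx_R}$, so that $b^2=1-s^2$. Since $\delta_H\norm{\vx_0}\ge\delta_H\vv^H(\vx_R+\vH^+\ve)=A+s^2$, Lemma \ref{lem2} gives
\[
\rho_*^2\ge M\defi t^2b^2+(A+s^2)^2 .
\]
Take an admissible triple, and choose the phase of $\vg$ so that $\vp=\vL^H\vg$ satisfies $\vp^H\ve\ge0$. Let $\vh=\dH^H\vg/\delta_H$ and $\gamma=|\vh^H\vv|$. By \eqref{F1}, and by Bessel's inequality for the vector $\dH\vv$,
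\begin{align*}
F(\vp,\ve)&\le\norm{b\vp+\ve}\le t\norm{b\vh+\vv}\le t\sqrt{1+b^2+2b\gamma},\\
|\vf^H\vxi|&\le A\sqrt{1-\gamma^2}\le A\sqrt{1+b^2-2b\gamma}.
\end{align*}
The Cauchy--Schwarz inequality yields
\[
\rho(\vx_R)^2\le2(1+b^2)(t^2+A^2)=4M-2s^2\big(4A+2s^2+A^2-t^2\big).
\]
This suffices if $4A+2s^2\ge t^2$. Otherwise $2As\le t^2-s^2$, and therefore
\[
M-(s+A)^2=(1-s)\big[(1+s)(t^2-s^2)-2As\big]\ge0 .
\]
In that case we use $F(\vp,\ve)\le bt+s$ and $|\vf^H\vxi|\le A$ to obtain $\rho(\vx_R)\le bt+(s+A)\le2\sqrt M$.

We next consider $\U_F$, and write $\ve_R,\vr_R$ for $\ve,\vr$ at $\vx_R$. For any $\vx$ and $0\le\tau\le1$, the optimality of $\vx_R$ and the bound $\norm{\vr_R}\ge b$ give
\[
N(\vx_R)-N(\vx)\le\sqrt{b^2+\norm{\ve}^2}-b\le\sqrt{b^2\tau^2+\norm{\ve}^2}-b\tau .
\]
Since $0\le\psi\le1$, the two sides of \eqref{frob} imply $\rho(\vx_R)\le\norm{\ve_R}+\rho_*$. It remains to show that $\norm{\ve_R}\le\rho_*$, and we may assume $\ve_R\ne\vzero$. Let $\vz=\vr_R/\norm{\vr_R}$, $s=\norm{\ve_R}/\norm{\vr_R}$ and
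\[
\vE=\frac{\varepsilon}{\sqrt{1+\norm{\vx_R}^2}}\,\vz\,[-\vx_R^H\;\;1].
\]
The optimality condition for $\vx_R$ says that $\dH=-\vz\vz^H\vH$. Hence $\norm{\vL}=s$ and $\vxi_0=(N(\vx_R)+s\norm{\ve_R})\vz$. Lemma \ref{lem2} gives $\rho_*^2\ge s^2(b^2+\norm{\ve_R}^2)=\norm{\ve_R}^2$.

For sharpness, take $\vH$ as in Theorem \ref{thm1} and $\vy=a\vi_1+b\vi_{n+1}$ with $a,b>0$. Let the radius $t$ of either ball tend to zero, with $\delta_Y=0$. Then $\vx_R\to\vx_0$, and the optimality conditions give $\norm{\ve_R}\ge tba/\sqrt{1+a^2}-o(t)$. A rank one perturbation realizes $\vp=t\ve_R/\norm{\ve_R}$, so \eqref{F2} gives $\rho(\vx_R)\ge bt+\sqrt{1-t^2}\,\norm{\ve_R}$. On the other hand, $\rho_*\le t(b+\sqrt{1+a^2})$ by \eqref{ls}. Letting $t\to0$, then $b\to\infty$, and then $a\to\infty$ makes $\rho(\vx_R)/\rho_*$ tend to $2$. \done
\end{pf}

\begin{rmk}
Theorem \ref{thm2} quantifies the conservatism of the robust LS estimator, which motivated \cite{KDK,VDK}. The factor $4$ is approached at small radii, where the LS estimator is almost optimal. For $\U_2$ with $t\ge1$, the proof gives the factor $2$.
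\end{rmk}

\section{Structured Least Squares Estimation}\label{sec:str}
In the structured model of \cite{VDK}, the perturbations are $\dH=\sum_i\alpha_i\vH_i$ and $\dy=\sum_i\beta_i\vy_i$, where $\vH_i$ and $\vy_i$ are known and the coefficient vectors lie in Euclidean balls. The next theorem shows that Theorem \ref{thm1} fails in this model, even for small $t$. Its upper bound is an elementary analogue of the midpoint bound for interval regret problems \cite{KZ}.

\begin{thm}\label{thm3}
If $\vzero\in\U$, then $\rho(\vx_0)^2\le(2+t)^2\rho_*^2$. For every $t>0$, there is a structured instance with $\rho_*>0$ and $\rho(\vx_0)^2\ge(1+\sqrt{1+t^2})^2\rho_*^2$. Hence the largest ratio in the structured model tends to $4$ as $t\to0$.
\end{thm}

\begin{pf}
For any $\vx$, taking $\vE=\vzero$ shows that $\norm{\ve}\le\rho(\vx)$. Since $\tH(\vx_0-\vx)=\ve+\vL\ve$, we have
\[
\sqrt{\R(\vx_0;\vE)}\le\sqrt{\R(\vx;\vE)}+(1+t)\norm{\ve}\le(2+t)\rho(\vx).
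\]
For the example, let $m=2$, $n=1$, $\vH=\vy=\vi_1$, $\dy=\vzero$ and $\dH=\alpha\vi_2$ with $|\alpha|\le t$. Then $\sqrt{\R(x;\vE)}=|1/\nu-x\nu|$, where $\nu=\sqrt{1+|\alpha|^2}$ ranges over $[1,T]$ and $T=\sqrt{1+t^2}$. We have $x_0=1$ and $\rho(1)=T-1/T$, whereas $\rho(1/T)=1-1/T$. The quotient is $1+T$, and $\rho_*>0$ by the upper bound. \done
\end{pf}

\begin{rmk}
The regularized regret in \cite{VDK}, with parameter $\mu$, is the ordinary regret after appending the unperturbed rows $[\sqrt\mu\,\vI\;\;\vzero]$ to $[\vH\;\;\vy]$. By Theorem \ref{thm3}, the nominal regularized LS estimator is within a factor $(2+\delta_H/\sqrt{\sigma^2+\mu})^2$ of the minimax value of that regret. We do not claim that this factor is sharp.
\end{rmk}

\section{Numerical Examples}\label{sec:num}
The table lists the fraction of the worst-case regret of the LS estimator that can be saved. The entries are evaluations of Theorems \ref{thm1} and \ref{thm3}.
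\begin{center}
\begin{tabular}{lccccc}
\hline
$t$ & $0.1$ & $0.3$ & $0.6$ & $0.8$ & $1$\\
\hline
Unstructured, largest possible (\%) & $0.25$ & $2.36$ & $11.1$ & $25.0$ & $50.0$\\
Structured, achieved in Theorem \ref{thm3} (\%) & $75.1$ & $76.1$ & $78.7$ & $80.8$ & $82.8$\\
\hline
\end{tabular}
\end{center}
For instance, take the example of Theorem \ref{thm1} with $m=3$, $n=2$ and $t=0.6$. The LS estimator is $[1,0]^T$, and by Remark \ref{rmkLin} so is the minimizer of the linearized criterion. Its worst-case regret is $1.44$, attained at
\[
\dH=\begin{bmatrix}0&0\\-0.48&-0.36\\-0.36&0.48\end{bmatrix}.
\]
The estimate $[0.75,0]^T$ has worst-case regret $1.28=1.44/\Gamma(0.6)$, and is therefore minimax.

\section{Conclusion}\label{sec:conc}
We have determined how much worst-case regret can be saved over the LS estimator under unstructured uncertainty. The saving is of second order in the relative radius, and it is at most one half for $t\le1$. For spectral norm balls, truncating the SVD keeps the factor $2$ at every radius, while the robust LS estimator can lose a factor $4$ and no more. Structured uncertainty leaves room for a substantial gain even at small radii. We have not determined the exact structured constant at fixed $t$, or whether the factor $4$ for the robust LS estimator extends to all unstructured sets.

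\appendix
\section{Proof of Theorem 1}\label{app}
The main step is the following proposition. Starting from a perturbation that is bad for $\vx_0$, it tests $\vx$ either against that perturbation or against a weighted pair of its rotations.

\begin{prop}\label{prop1}
Let $\U$ be unstructured with $0<t<1$, and put $c=\sqrt{1-t^2}$ and $k=\sqrt{2c/(1+c)}$. Let $\vE\in\U$, let $\vg,\vf$ be orthonormal, and put $\vp=\vL^H\vg$ and $\vq=\vL^H\vf$. Then, for every $\vx$,
\[
\rho(\vx)\ge k\big(b\norm{\vp}+|\ip{\vq}{\ve}|+|\vf^H\vxi|\big).
\]
\end{prop}

\begin{pf}
Let $\tau=\norm{\vp}$ and $\omega=|\ip{\vq}{\ve}|$. Choose $\vo_1,\vo_2$, orthonormal for the real inner product $\ip{\cdot}{\cdot}$, such that
\[
\vp=\tau\vo_1,\qquad \vq=q_1\vo_1+q_2\vo_2,\qquad q_1\in\mathbb{R},\quad q_2\ge0 .
\]
With $e_i=\ip{\vo_i}{\ve}$, we have $\omega\le|q_1e_1|+q_2|e_2|$. Since $\norm{\vL}\le t$, the real matrix $\mathbf{B}=\left[\begin{smallmatrix}\tau&q_1\\0&q_2\end{smallmatrix}\right]$ has norm at most $t$. The first entry and the determinant of $t^2\vI-\mathbf{B}\mathbf{B}^T$ are therefore nonnegative, that is,
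\begin{equation}\label{det}
\tau^2+q_1^2\le t^2,\qquad t^2q_1^2\le(t^2-\tau^2)(t^2-q_2^2).
\end{equation}

\emph{Case 1: $q_2^2\le(1-c)/(2c)$.} Then $1+q_2^2\le k^{-2}$, and $|q_1|\le\zeta$ by \eqref{det}. The Cauchy--Schwarz inequality and \eqref{F2} with $\eta=|e_1|$ give
\[
b\tau+\omega\le(b\tau+\zeta|e_1|)+q_2|e_2|\le\sqrt{1+q_2^2}\;F(\vp,\ve)\le F(\vp,\ve)/k .
\]
The claim follows from Lemma \ref{lem1}, since $k\le1$.

\emph{Case 2: $q_2^2>(1-c)/(2c)$.} The identity
\[
\frac{1-c}{2c}-(1-2c^2)=\frac{(1+c)(2c-1)^2}{2c}
\]
shows that $q_2^2\ge1-2c^2$, that is, $t^2-q_2^2\le c^2$. Choose real numbers $\alpha,\beta$ with
\[
\alpha^2=1-\frac{\tau^2}{t^2},\qquad \beta^2=(1-k^2)\frac{\tau^2}{t^2},\qquad \alpha e_1\ge0,\qquad \beta e_2\ge0 .
\]
By \eqref{det} and the identity $2c\sqrt{1-k^2}=k^2t$,
\begin{equation}\label{ab}
c|\alpha|\ge|q_1|,\qquad 2c|\beta|=k^2\tau .
\end{equation}
Define the positive weights $\lambda_\pm=(1\pm k\alpha)/2$ and the vectors
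\[
\vg_\pm=\frac{(k\pm\alpha)\vg\pm\beta\vf}{2\lambda_\pm},\qquad
\vf_\pm=\frac{(k\pm\alpha)\vf\mp\beta\vg}{2\lambda_\pm}.
\]
Each pair $\vg_\pm,\vf_\pm$ is orthonormal, because $(k\pm\alpha)^2+\beta^2=(1\pm k\alpha)^2$. Moreover,
\begin{equation}\label{means}
\sum_\pm\lambda_\pm\vg_\pm=k\vg,\qquad
\sum_\pm\lambda_\pm\vf_\pm=k\vf,\qquad
\lambda_+\vg_+-\lambda_-\vg_-=\alpha\vg+\beta\vf .
\end{equation}
Let $\vp_\pm=\vL^H\vg_\pm$ and $\vq_\pm=\vL^H\vf_\pm$. Then $\sqrt{1-\norm{\vp_\pm}^2}\ge c$, and Bessel's inequality for $\vL\ve$ gives $|\vp_\pm^H\ve|^2+|\vq_\pm^H\ve|^2\le t^2\norm{\ve}^2$. Dropping the positive part in the definition of $F$, we obtain
\begin{align*}
F(\vp_\pm,\ve)^2&\ge b^2\norm{\vp_\pm}^2+\norm{\ve}^2+2bc|\vp_\pm^H\ve|-|\vp_\pm^H\ve|^2\\
&\ge\norm{b\vp_\pm\pm c\ve}^2+\ip{\vq_\pm}{\ve}^2 .
\end{align*}
Thus $F(\vp_\pm,\ve)$ is at least the length of the vector
\[
\big(\ip{\vo_1}{b\vp_\pm\pm c\ve},\ \ip{\vo_2}{c\ve\pm b\vp_\pm},\ \ip{\vq_\pm}{\ve}\big)\in\mathbb{R}^3 .
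\]
By \eqref{means}, the weighted mean of these two vectors is
\[
\big(k(b\tau+c\alpha e_1),\ ce_2+b\beta q_2,\ k\ip{\vq}{\ve}\big).
\]
The triangle inequality, the bound $(u+v)^2\ge4uv$, and \eqref{ab} now give
\begin{align*}
\Big(\sum_\pm\lambda_\pm F(\vp_\pm,\ve)\Big)^2
&\ge k^2\big(b\tau+c|\alpha e_1|\big)^2+4bc|\beta|q_2|e_2|+k^2\omega^2\\
&\ge k^2\Big(b^2\tau^2+2b\tau\big(|q_1e_1|+q_2|e_2|\big)+\omega^2\Big)\\
&\ge k^2(b\tau+\omega)^2 .
\end{align*}
Also $\sum_\pm\lambda_\pm|\vf_\pm^H\vxi|\ge k|\vf^H\vxi|$ by \eqref{means}. Both triples $(\vE,\vg_\pm,\vf_\pm)$ are admissible, so averaging the two lower bounds from Lemma \ref{lem1} proves the claim. \done
\end{pf}

We now prove the upper bound in each of the three ranges. For any $t$, any $\vx$ and any admissible triple with $\vp=\vL^H\vg$, \eqref{F1} gives
\[
b\norm{\vp}+|\vf^H\vxi_0|\le b\norm{\vp}+t\norm{\ve}+|\vf^H\vxi|\le\sqrt{1+t^2}\,\big(F(\vp,\ve)+|\vf^H\vxi|\big).
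\]
By \eqref{ls} and Lemma \ref{lem1}, this settles $t\ge1$, and also $t=0$.

Let $0<t\le\sqrt3/2$. In \eqref{ls} we may take $\vg,\vf$ orthonormal and $\vf^H\vxi_0\ge0$. Then
\[
|\vf^H\vxi_0|=\ip{\vf}{\vxi}-\ip{\vq}{\ve}\le|\vf^H\vxi|+|\ip{\vq}{\ve}| .
\]
Proposition \ref{prop1} gives $\rho(\vx)\ge k\rho(\vx_0)$ for all $\vx$, and $k^{-2}=\Gamma(t)$.

Let $\sqrt3/2\le t\le1$, and put $\theta=\sqrt3/(2t)$. The set $\theta\U\subseteq\U$ is unstructured and has relative size $\sqrt3/2$. Its minimax regret is at most $\rho_*^2$, and by \eqref{ls} the worst-case regret of $\vx_0$ over it is exactly $\theta^2\rho(\vx_0)^2$. The previous case gives $\theta^2\rho(\vx_0)^2\le\frac32\rho_*^2$, that is, $\rho(\vx_0)^2\le2t^2\rho_*^2$.

It remains to verify equality in the stated example, where $b=1$. Let $a=\max\{1,t\}$. Taking $\dH=t\vH$, $\vg=\vi_2/a$ and $\vf=\vi_1$ in \eqref{ls} gives $\rho(\vx_0)\ge t/a+ta$. In particular, $\rho_*>0$ by the upper bound. Since $\rho(\vzero)^2\le\norm{\vy}^2=1+a^2$, the ratio $\rho(\vx_0)^2/\rho_*^2$ is at least $2t^2$ for $t\le1$, and at least $1+t^2$ for $t\ge1$. This covers $t\ge\sqrt3/2$.

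For $t\le\sqrt3/2$, let $c=\sqrt{1-t^2}$, $\eta=(1-c)/c\in(0,1]$ and $\vx=(1-\eta)\vi_1$. Then $\ve=\eta\vi_1$ and $\vxi=-(1-\eta)\vL\vi_1$. For an admissible triple, put $\vp=\vL^H\vg$, $\gamma=|\vg^H\vL\vi_1|$ and $h=\gamma-(1-c)$. Bessel's inequality gives $|\vf^H\vxi|\le(1-\eta)\sqrt{t^2-\gamma^2}$. We also have $\zeta-|\vp^H\ve|\ge c-\eta\gamma=1-\eta-\eta h$. Bounding the convex functions $s\mapsto s_+^2$ and $s\mapsto s^2$ below by their tangents, we get
\begin{align*}
F(\vp,\ve)^2&\le1+\eta^2-(1-\eta-\eta h)_+^2\le2\eta\big(1+(1-\eta)h\big),\\
t^2-\gamma^2&\le t^2-(1-c)^2-2(1-c)h=2\eta c(c-h).
\end{align*}
Since $1+(1-\eta)c=2c$, the Cauchy--Schwarz inequality yields
\[
\big(F(\vp,\ve)+|\vf^H\vxi|\big)^2\le2c\Big(F(\vp,\ve)^2+\frac{1-\eta}{c}(t^2-\gamma^2)\Big)\le8c(1-c).
\]
Hence $\rho_*^2\le8c(1-c)$, while $\rho(\vx_0)^2\ge4t^2$. The ratio is at least $(1+c)/(2c)=\Gamma(t)$, which completes the proof. \done

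\end{document}
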